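\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\price}{\mathrm{price}}

\begin{document}
\title{Risk-Averse Adversarial Convex Bandit:\\ Optimal Competitive Ratios for Spectral Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Markets and patient populations change, so a risk-averse decision maker cannot always count on i.i.d.\ losses. We ask how closely the risk of its loss sequence can match that of the best fixed action when the losses are adversarial. For mixtures of $m$ Conditional Values at Risk we give two algorithms and matching lower bounds. In the convex bandit problem the optimal competitive ratio is $(1+o(1))\ln m$. With $K$ arms and no convexity it is $\Theta(\min\{\ln K,\sqrt m\})$. For the class of all Kusuoka mixtures with levels in $\{1/N,\dots,1\}$, the optimal ratio in the convex problem is $(1+o(1))\ln\ln N$, while a risk-neutral regret bound only yields $N$.
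\end{abstract}

\section{Introduction}
This paper concerns online convex optimization with bandit feedback, when an adversary chooses the losses and the player is judged by the risk of its whole loss sequence. In round $t$ the player picks $x_t$ in a convex set $X$ and sees only $f_t(x_t)\in[0,1]$. A risk-neutral player can do asymptotically as well as the best fixed action on every sequence of convex functions \cite{FKM,BEL}. Given a risk measure $\rho$, we look for the smallest $c$ such that some algorithm guarantees
\begin{equation}\label{eq:goal}
\E\,\rho\big[\{f_t(x_t)\}_{t=1}^T\big]\le c\,\inf_{x\in X}\rho\big[\{f_t(x)\}_{t=1}^T\big]+o(1).
\end{equation}
Cardoso and Xu \cite{CX} obtained $c=1$ for mixtures of Conditional Values at Risk ($CVaR$) when the functions are i.i.d.\ and strongly convex. The study of risk against an adversary goes back to Even-Dar, Kearns and Wortman \cite{EKW}, who ruled out vanishing regret for two classical criteria. As far as we know, the best $c$ for mixtures of $CVaR$'s has remained undetermined, even with full information.

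An example from finance shows the difficulty. Suppose a trading desk is evaluated by a blend of its average losses on the worst $10\%$, $1\%$ and $0.1\%$ of days. One position loses a little and often, while another loses a lot and rarely. Either position, held throughout, is charged mainly by one term of the blend. A desk that the market pushes from one position to the next is charged by all the terms, although each position it held looked safe.

Our starting point is the main idea of \cite{CX}. They attach one threshold variable to each $CVaR$ in the mixture, which replaces the risk by a convex per-round loss that can be evaluated from a single observation. In their setting the thresholds are learned along with the action. Against an adversary the right thresholds keep moving, and the risk of the final sequence is bounded in terms of the \emph{largest} value each threshold has taken. We therefore treat raising a threshold as an irrevocable purchase. This makes the choice of thresholds an online covering problem.

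We prove three results. First, for mixtures of $m$ $CVaR$'s the optimal ratio in the convex bandit problem is $\ln m$, up to an additive $O(\ln\ln m)$. Our algorithm has an additive error of order $T^{-1/2}$ up to logarithms and does not need strong convexity. Second, for $K$-armed bandits the optimal ratio is $\Theta(\min\{\ln K,\sqrt m\})$, so convexity improves the dependence on $m$ exponentially. Third, for the whole class of risk measures considered in \cite{CX}, the optimal ratio in the convex problem is $(1+o(1))\ln\ln N$. All lower bounds hold with full information.

\section{Related Work}
Most results on the risk of a loss sequence assume stochastic losses. In \cite{SLM} the criterion is the mean-variance of the rewards of a multi-armed bandit. In \cite{CMZ} it is a general function of their empirical distribution, with i.i.d.\ arms. The work closest to ours is \cite{CX}, from which we take the benchmark, the class of risk measures and the threshold variables. It does not consider adversarial losses. In \cite{WSZ} the environment changes over time, but the objective is a sum of per-round $CVaR$'s.

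For adversarial sequences, \cite{EKW} proves impossibility results for the Sharpe ratio and for mean-variance, and positive results for bicriteria and localized substitutes. In \cite{CSDL} a threshold variable is used to keep the empirical $CVaR$ of an adversarial sequence below a prescribed target. That guarantee uses a safeguard action and is not a comparison with the best action. Learning with vector costs \cite{EKMM,KS,KMS} applies a norm to the loads on a fixed set of resources. Its competitive ratios for general symmetric norms are polylogarithmic in the number of resources, so viewing every round as a resource gives ratios that grow with $T$.

We borrow several techniques. The sampling rule of Section~\ref{sec:mix} is a finite version of the ``core'' distribution of \cite{BEL}. We use it as the fixed point in a $\Phi$-regret reduction \cite{GGM}, for deviations of the kind studied in \cite{Cai}. The multiplicative update of the thresholds and the harmonic lower bound are modeled on fractional online covering \cite{BN}, and the floor on the thresholds resembles fixed share \cite{HW}. Algorithm 2 builds on the perturbed leader \cite{KV}, the randomized strategy for uniform task systems \cite{BLS} and exploration in blocks \cite{AK}. Geometric rounding of levels is standard for ordered norms \cite{CS}.

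\section{Preliminaries}
We collect here the facts on which both algorithms rely.

\subsection{Notation}
We write $[a]_+=\max\{a,0\}$, $[m]=\{1,\dots,m\}$ and $H_m=\sum_{j=1}^m1/j$. Inequalities between vectors are coordinatewise. The notation $\tilde O$ hides factors polylogarithmic in $T$, $m$ and the inverse of the smallest risk level.

\subsection{Mixtures of Conditional Values at Risk}
For $v\in[0,\infty)^T$ and $a\in(0,1]$, the $CVaR$ of the empirical distribution of $v$ is \cite{RU}
\begin{equation}\label{eq:cvar}
C_a[v]=\min_{z\ge0}\Big\{z+\frac1{aT}\sum_t[v_t-z]_+\Big\}
=\max\Big\{\sum_tw_tv_t:\ 0\le w_t\le\frac1{aT},\ \sum_tw_t\le1\Big\}.
\end{equation}
The two expressions agree by linear programming duality. A \emph{spectral risk measure with $m$ levels} is $\rho=\sum_{n=1}^m\mu_nC_{\alpha_n}$, where $\mu_n>0$ and $\sum_n\mu_n=1$. Put
\[
\alpha=\min_n\alpha_n,\qquad k_n=\alpha_nT,\qquad \Delta=\frac1{\alpha T},\qquad
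\cL(y,z)=\sum_{n=1}^m\frac{\mu_n}{k_n}[y-z_n]_+ .
\]
For $y\in[0,1]$ and $z\ge0$ we have $0\le\cL(y,z)\le\Delta$. By \eqref{eq:cvar}, $\rho$ is monotone, subadditive and positively homogeneous. It satisfies $\frac1T\sum_tv_t\le\rho[v]\le\Delta\sum_tv_t$ and
\begin{equation}\label{eq:lift}
\rho[v]=\min_{z\ge0}\Big\{\mu^\top z+\sum_t\cL(v_t,z)\Big\}.
\end{equation}
Equation \eqref{eq:lift} is the representation used in \cite{CX}. Since $\cL$ is nonincreasing in $z$, it has the following consequence for moving thresholds.

\begin{lemma}\label{lem:buy}
If $0\le z_t\le Z$ for all $t$, then $\rho[v]\le\mu^\top Z+\sum_t\cL(v_t,z_t)$.
\end{lemma}

\subsection{Risk-Neutral Convex Bandits}
A bandit algorithm $\cB$ on a convex body $X\subset\mathbb R^d$ maps its past actions and observed losses to a distribution $P_t$, from which its next action $y_t$ is drawn. An algorithm with a hidden random state is put in this form by conditioning on that history. We say that $\cB$ has regret $R(T)\ge0$ if
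\[
\E\sum_{t=1}^T\big(g_t(y_t)-g_t(x)\big)\le R(T)\qquad\text{for every fixed }x\in X,
\]
whenever each convex $g_t:X\to[0,1]$ is chosen before $y_t$ is drawn, possibly at random and as a function of the past.

Theorem 1 of \cite{BEL} gives an algorithm whose regret in this game is $O(d^{9.5}\ln^{7.5}(T)\sqrt T)$ with probability at least $1-1/T$. We may therefore take $R(T)=\tilde O(d^{9.5}\sqrt T)$. Any sharper bound for the same game can be substituted. Our competitive ratios only need $R(T)=o(T)$.

\section{Problem Setup}
The player knows $T$, $X$ and $\rho$. Before play begins the adversary fixes $f_1,\dots,f_T:X\to[0,1]$. In round $t$ the player chooses $x_t\in X$, possibly at random, and observes $\ell_t=f_t(x_t)$. In the \emph{convex problem}, $X$ is a convex body and every $f_t$ is convex. In the \emph{$K$-armed problem}, $X=[K]$ with $K\ge2$ and the $f_t$ are arbitrary. With \emph{full information} the player sees all of $f_t$ after round $t$.

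Write $\ell=(\ell_t)_{t\le T}$ and $f(x)=(f_t(x))_{t\le T}$. An algorithm is \emph{$c$-competitive} if it satisfies \eqref{eq:goal}, where the $o(1)$ term vanishes as $T\to\infty$ uniformly over loss sequences, with $X$ and $\rho$ fixed. Because $\rho$ lies between the mean and $1/\alpha$ times the mean, every risk-neutral no-regret algorithm is $(1/\alpha)$-competitive.

\section{A Regret Bound for Small Deviations}\label{sec:mix}
Our first algorithm decides which thresholds to raise by looking at its own losses. To justify this we need to know that it could not have gained much by moving each of its actions \emph{slightly} towards a fixed point. The following rule extracts such a guarantee from any $\cB$.

\medskip\noindent\textbf{Mixing step.} Fix $x_0\in X$ and $\epsilon\in(0,1)$. Let $\phi_t:[0,1]\to[0,1]$ be convex, nondecreasing and determined before round $t$. Draw $J$ uniformly from $\{0,\dots,T-1\}$. Starting at $x_0$, apply $J$ times the map $x\mapsto(1-\epsilon)x+\epsilon Y$, each time with a fresh $Y\sim P_t$, and call the result $\tilde x_t$. None of these points is played. Then draw $y_t\sim P_t$ independently, play
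\[
x_t=(1-\epsilon)\tilde x_t+\epsilon y_t,
\]
and report $\phi_t(\ell_t)$ to $\cB$ as the loss of $y_t$.

\begin{theorem}\label{thm:mix}
Let $I\subseteq[T]$ be a random interval such that the event $t\in I$ is determined before round $t$. Run a fresh copy of $\cB$ on $I$ with the mixing step. Then for every $x\in X$,
\[
\E\sum_{t\in I}\Big(\phi_t(\ell_t)-\phi_t\big((1-\epsilon)\ell_t+\epsilon f_t(x)\big)\Big)\le R(T)+1 .
\]
\end{theorem}

The reason is that $x_t$ and $\tilde x_t$ have almost the same distribution. This theorem and all later ones are proved in the appendix.

\section{Algorithm 1}
We now treat the convex problem. Set
\[
\delta=\frac1{8+\ln m},\qquad p=\Big\lceil\frac{\ln(e/\alpha)}{\delta}\Big\rceil,\qquad
\epsilon=\frac{\delta^2}{mp},\qquad h(y;z)=\int_0^y\min\{1,v/z\}^p\,dv .
\]
The function $h(\cdot\,;z)$ is a smooth substitute for $[\,\cdot-z]_+$. The algorithm keeps an account $A_t$ of the cost incurred so far. Every threshold has a floor proportional to $A_t$. Threshold $n$ grows by a factor of about $1+1/k_n$ whenever the loss reaches it.

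\begin{algorithm}[h]
\caption{}
\begin{algorithmic}
\STATE \textbf{Input:} $X$, $T$, $\rho$, $\cB$. Let $A_1=\Delta$ and $b_1=0\in\mathbb R^m$.
\FOR{$t=1,\dots,T$}
\STATE If $t=1$ or $\lfloor\log_2(A_t/\Delta)\rfloor>\lfloor\log_2(A_{t-1}/\Delta)\rfloor$, start a fresh copy of $\cB$
\STATE Let $z_{t,n}=b_{t,n}+\delta A_t/(m\mu_n)$ for $n\in[m]$
\STATE Let $\phi_t(y)=\Delta^{-1}\sum_n(\mu_n/k_n)\,h(y;z_{t,n})$
\STATE Perform the mixing step with $\phi_t$, observing $\ell_t$
\STATE Let $u_{t,n}=\min\{1,\ell_t/z_{t,n}\}$ for $n\in[m]$
\STATE Update $b_{t+1,n}=b_{t,n}+z_{t,n}u_{t,n}^{p+1}/k_n$ for $n\in[m]$
\STATE Update $A_{t+1}=A_t+\sum_n(\mu_n/k_n)\,\ell_tu_{t,n}^p$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next two theorems determine the optimal ratio, including its leading constant.

\begin{theorem}\label{thm:convex}
For every spectral risk measure with $m$ levels, Algorithm 1 guarantees
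\[
\E\rho[\ell]\le c_m\inf_{x\in X}\rho[f(x)]+\tilde O\Big(\frac{m\,(R(T)+1)}{\alpha T}\Big),
\]
where
\[
c_m=\frac{1+\delta}{1-3\delta}\Big(3+(1+7\delta)\ln\frac{2m}{\delta^2}\Big)=\ln m+2\ln(8+\ln m)+O(1).
\]
With the algorithm of \cite{BEL} as $\cB$, the additive term is $\tilde O\big(md^{9.5}/(\alpha\sqrt T)\big)$.
\end{theorem}

\begin{theorem}\label{thm:convexlb}
For every $m\ge2$ there is a spectral risk measure with $m$ levels for which every $c$-competitive algorithm on the simplex with $m$ vertices has $c\ge(1-1/m)H_m\ge\ln m-1$. This holds even for linear losses and full information.
\end{theorem}

\section{Algorithm 2}
With $K$ arms the player cannot move an action slightly, and the answer changes. We first describe a procedure for full information. It runs on an interval of rounds and receives a budget $\lambda\ge\Delta$, with the promise that the losses of some arm on that interval have risk at most $\lambda$. The risk of part of a sequence is computed by setting all other entries to zero.

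Let $s=\lceil\sqrt m\rceil$ and $\theta=\lambda/s$. An \emph{item} is a pair $\omega=(n,j)$ of integers with $n\in[m]$ and $2\le2^j\le2s$. Its price is $2^j\theta$. A set $S$ of items defines the thresholds
\[
z_n(S)=\frac{\theta}{\mu_n}\max\big(\{1\}\cup\{2^j:(n,j)\in S\}\big),
\]
so that $\mu^\top z(S)\le m\theta+\price(S)$. Rule (b) below follows a perturbed leader among pairs of an arm and a set of items. Its perturbations have an atom at zero. In effect, a random collection of items is bought in advance, and the leader is encouraged to reuse them.

\begin{algorithm}[h]
\caption{(one interval, budget $\lambda$, rounds numbered from $1$)}
\begin{algorithmic}
\IF{$2H_K\le12s+7$}
\STATE (a) Order the arms uniformly at random. In each round play the first arm whose past losses in the interval have risk at most $\lambda$.
\ELSE
\STATE (b) Draw independent standard exponentials $\xi_i$ for the arms and $\xi_\omega$ for the items. Let $w_\omega=[2j-\xi_\omega]_+$ for $\omega=(n,j)$. In round $t$ play $i_t$, where $(i_t,S_t)$ minimizes
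\[
\Psi_t(i,S)=\sum_{\tau<t}\cL\big(f_\tau(i),z(S)\big)+\lambda\sum_{\omega\in S}w_\omega-\frac{\xi_i}{\sqrt T}
\]
over arms $i$ and sets $S$ with $\price(S)\le2\lambda$. Break ties by a fixed order.
\ENDIF
\end{algorithmic}
\end{algorithm}

The budget is found by doubling. Let $V_t$ be the smallest risk of an arm on rounds $1,\dots,t$, with $V_0=0$. In round $t$ use the least $\lambda\in\{\Delta,2\Delta,4\Delta,\dots\}$ with $\lambda\ge V_{t-1}+\Delta$, and restart the procedure whenever $\lambda$ changes.

For bandit feedback, take $T\ge K^2$ and divide time into $T'=\lfloor T/B\rfloor$ blocks of length $B=\lceil\sqrt T\rceil$. In each block, sample every arm once, at distinct uniformly random rounds. Give these $K$ observations, as one round, to the full-information algorithm with horizon $T'$. In the other rounds of the block play the arm that this algorithm chose for the block. Play arbitrarily after the last block.

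\begin{theorem}\label{thm:arms}
For every spectral risk measure with $m$ levels, Algorithm 2 with doubling and blocks is $\min\{8H_K,\,48\lceil\sqrt m\rceil+28\}$-competitive in the $K$-armed bandit problem.
\end{theorem}

\begin{theorem}\label{thm:armslb}
For the risk measure of Theorem~\ref{thm:convexlb} and every $K\ge2$, every $c$-competitive algorithm for the $K$-armed problem has $c=\Omega(\min\{\ln K,\sqrt m\})$, even with full information.
\end{theorem}

\section{Extension to More General Risk Measures}
Let $\mathcal K_N$ be the class of all mixtures $\sum_{n=1}^N\mu_nC_{n/N}$ with $\mu$ a probability vector. On $N$ equally likely scenarios these are exactly the law invariant, coherent and comonotone additive risk measures \cite{Kus,NR}. This is the class treated in \cite{CX}. Its members may have $N$ levels, but nearby levels can be merged at little cost.

\begin{theorem}\label{thm:N}
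As $N\to\infty$, every $\rho\in\mathcal K_N$ admits a convex bandit algorithm with ratio $\ln\ln N+O(\ln\ln\ln N)$ and additive term $\tilde O(Nd^{9.5}/\sqrt T)$. For some $\rho\in\mathcal K_N$ and a simplex of dimension at most $\ln N$, every algorithm has ratio at least $\ln\ln N-O(\ln\ln\ln N)$.
\end{theorem}

\begin{theorem}\label{thm:Narms}
Every $\rho\in\mathcal K_N$ admits an $O(\sqrt{\ln N})$-competitive bandit algorithm for any number of arms. For some $\rho\in\mathcal K_N$ and some number of arms, every algorithm has ratio $\Omega(\sqrt{\ln N/\ln\ln N})$.
\end{theorem}

\begin{remark}
We do not close the $\sqrt{\ln\ln N}$ gap in Theorem~\ref{thm:Narms}, and we do not claim that the additive terms are optimal. The convex lower bound uses dimension $m-1$, so the ratio may be smaller in a fixed dimension.
\end{remark}

\appendix
\section{Analysis of the Mixing Step}
\begin{proof}[Proof of Theorem~\ref{thm:mix}]
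For $t\in I$ let $g_t(y)=\phi_t\big(f_t((1-\epsilon)\tilde x_t+\epsilon y)\big)$. This function is convex, takes values in $[0,1]$ and is determined before $y_t$ is drawn. The value reported to $\cB$ is $g_t(y_t)=\phi_t(\ell_t)$. Condition on the history before $I$, and pad the sequence $(g_t)_{t\in I}$ with zero functions to length $T$. The guarantee of $\cB$ gives
\[
\E\sum_{t\in I}\big(\phi_t(\ell_t)-g_t(x)\big)\le R(T).
\]
Define $G_t(x')=\phi_t\big((1-\epsilon)f_t(x')+\epsilon f_t(x)\big)\in[0,1]$. Convexity of $f_t$ and monotonicity of $\phi_t$ give $g_t(x)\le G_t(\tilde x_t)$.

Given the history before round $t$, the points $\tilde x_t$ and $x_t$ are the states of one Markov chain after $J$ and $J+1$ steps, with $J$ independent of the chain. The laws of $J$ and $J+1$ are at total variation distance $1/T$. Hence the conditional means of $G_t(\tilde x_t)$ and $G_t(x_t)$ differ by at most $1/T$. Summing over $t\in I$ proves the claim.
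\end{proof}

\section{Analysis of Algorithm 1}
Each $\phi_t$ is convex and nondecreasing. It maps $[0,1]$ into $[0,1]$ because $h(y;z)\le y$ and $\sum_n\mu_n/k_n\le\Delta$. We first check that the account bounds the risk.

\begin{lemma}\label{lem:account}
We have $0\le A_{t+1}-A_t\le\Delta$, $\ \delta A_t/m\le\mu_nz_{t,n}\le2A_t$, and $\rho[\ell]\le(1+\delta)A_{T+1}$.
\end{lemma}
\begin{proof}
The first claim is immediate. For $u=\min\{1,y/z\}$, the cases $y\le z$ and $y>z$ both give $yu^p=zu^{p+1}+[y-z]_+$. Therefore
\[
A_t=\Delta+\mu^\top b_t+\sum_{\tau<t}\cL(\ell_\tau,z_\tau).
\]
In particular $\mu_nb_{t,n}\le A_t$, which gives the second claim. The thresholds are nondecreasing and $\mu^\top z_{T+1}=\mu^\top b_{T+1}+\delta A_{T+1}$. Lemma~\ref{lem:buy} with $Z=z_{T+1}$ gives the third.
\end{proof}

Next we bound from below the gain of a small deviation at a single level.

\begin{lemma}\label{lem:point}
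Let $z>0$, $0\le z^*\le(m/\delta)z$, $y,y^*\ge0$ and $u=\min\{1,y/z\}$. With $h=h(\cdot\,;z)$,
\[
\frac{h(y)-h((1-\epsilon)y+\epsilon y^*)}{\epsilon}\ge(1-\delta)yu^p-z^*\big((1+5\delta)u^{p+1}+\alpha\big)-[y^*-z^*]_+ .
\]
\end{lemma}
\begin{proof}
The derivative $h'$ is nondecreasing and lies in $[0,1]$. Since $(1-\epsilon)^p\ge1-\delta$,
\begin{align*}
h(y)-h((1-\epsilon)y)&\ge\epsilon y\,h'((1-\epsilon)y)\ge\epsilon(1-\delta)yu^p,\\
h((1-\epsilon)y+\epsilon y^*)-h((1-\epsilon)y)&\le\epsilon z^*h'(y+\epsilon z^*)+\epsilon[y^*-z^*]_+ .
\end{align*}
As $\epsilon z^*/z\le\delta/p$, we have $h'(y+\epsilon z^*)\le(u+\delta/p)^p$. If $u<1-2\delta$, this is at most $(1-\delta)^p\le\alpha$. Otherwise $u\ge1-2\delta\ge3/4$, and
\[
(u+\delta/p)^p\le u^pe^{\delta/u}\le u^{p+1}\frac{e^{4\delta/3}}{1-2\delta}\le(1+5\delta)u^{p+1}.
\]
For the last step, $e^{4\delta/3}/(1-2\delta)$ is convex on $[0,1/8]$ and is at most $1+5\delta$ at both endpoints.
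\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Fix $x\in X$ and let $V=\rho[f(x)]$. We show that
\begin{equation}\label{eq:explicit}
\E\rho[\ell]\le c_mV+2\Delta\Big(2+\frac{(1+\log_2T)(R(T)+1)}{\epsilon}\Big),
\end{equation}
which suffices because $1/\epsilon=\tilde O(m)$. If $\Delta>\delta$ the right side exceeds $1$, so assume $\Delta\le\delta$.

Let $z^*$ attain the minimum in \eqref{eq:lift} for $f(x)$. Let $\lambda$ be the least element of $\{\Delta,2\Delta,4\Delta,\dots\}$ with $\lambda\ge V$. Let $\sigma$ be the first $t\le T$ with $A_t\ge\lambda$, and put $\sigma=T+1$ if there is none. In both cases
\[
A_\sigma\le\lambda+\Delta\le2V+2\Delta .
\]

\emph{Step 1: the gain from deviating is small.} The copies of $\cB$ run on the intervals $I_j=\{t\le T:2^j\Delta\le A_t<2^{j+1}\Delta\}$. Since $A_t\le t\Delta$, only $0\le j\le\log_2T$ occur. The number $\lambda$ is not random, so $\{\sigma,\dots,T\}$ is the union of the $I_j$ over a fixed set of indices. By Theorem~\ref{thm:mix}, the variable
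\[
D=\sum_{t=\sigma}^T\Big(\phi_t(\ell_t)-\phi_t\big((1-\epsilon)\ell_t+\epsilon f_t(x)\big)\Big)
\]
satisfies $\E D\le(1+\log_2T)(R(T)+1)$.

\emph{Step 2: the gain controls the account.} For $\sigma\le t\le T$ we have $\mu_nz^*_n\le V\le A_t$, so $z_n^*\le(m/\delta)z_{t,n}$. Apply Lemma~\ref{lem:point} with $y=\ell_t$ and $y^*=f_t(x)$, multiply by $\mu_n/k_n$, and sum over $n$ and $t$. Since $\alpha T/k_n\le1$, the terms containing $\alpha$ and $[y^*-z^*]_+$ total at most $\mu^\top z^*+\sum_t\cL(f_t(x),z^*)=V$. Thus
\begin{equation}\label{eq:step2}
(1-\delta)(A_{T+1}-A_\sigma)\le\frac{\Delta D}{\epsilon}+V+(1+5\delta)\sum_n\mu_nz_n^*\sum_{t=\sigma}^T\frac{u_{t,n}^{p+1}}{k_n}.
\end{equation}

\emph{Step 3: the last sum is logarithmic.} The update gives $z_{t+1,n}\ge z_{t,n}(1+u_{t,n}^{p+1}/k_n)$. Also $v\le(1+\delta)\ln(1+v)$ for $0\le v\le\delta$, and $1/k_n\le\Delta\le\delta$. If $\sigma\le T$, Lemma~\ref{lem:account} yields
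\[
\sum_{t=\sigma}^T\frac{u_{t,n}^{p+1}}{k_n}\le(1+\delta)\ln\frac{z_{T+1,n}}{z_{\sigma,n}}
\le(1+\delta)\ln\frac{2mA_{T+1}}{\delta\lambda}
\le(1+\delta)\Big(\ln\frac{2m}{\delta^2}+\frac{\delta A_{T+1}}{\lambda}\Big).
\]
The final bound also holds when the sum is empty.

Insert this in \eqref{eq:step2}, and use $\mu^\top z^*\le V\le\lambda$ and $(1+5\delta)(1+\delta)\le1+7\delta\le2$. We obtain
\[
(1-3\delta)A_{T+1}\le\frac{\Delta D}{\epsilon}+2\Delta+V\Big(3+(1+7\delta)\ln\frac{2m}{\delta^2}\Big).
\]
Take expectations and use Step 1, Lemma~\ref{lem:account} and $(1+\delta)/(1-3\delta)\le2$. This proves \eqref{eq:explicit}. The expansion of $c_m$ follows from $\delta\ln(2m/\delta^2)=O(1)$.
\end{proof}

\section{Analysis of Algorithm 2}
In the next three lemmas we fix an interval of $L\le T$ rounds on which the promise holds for an arm $i^*$. Here $\ell$ denotes the player's losses on that interval.

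\begin{lemma}\label{lem:a}
Rule (a) gives $\E\rho[\ell]\le2H_K\lambda$.
\end{lemma}
\begin{proof}
Arm $i^*$ always qualifies, and an arm that stops qualifying never qualifies again. Rank the arms by how long they qualify, longest first, with ties broken by index. The arm of rank $j$ can be played only if it precedes the arms of ranks $1,\dots,j-1$ in the random order. This has probability $1/j$. The losses incurred on any one arm have risk at most $\lambda+\Delta\le2\lambda$. The claim follows by subadditivity.
\end{proof}

For rule (b), define $(i_t,S_t)$ and $F_t=\min\Psi_t$ for $1\le t\le L+1$. The sequence $F_t$ is nondecreasing. We charge the items that leave the leader to its growth.

\begin{lemma}\label{lem:leave}
For every item $\omega$ and every $t\le L$,
\[
\Prob(w_\omega>0,\ \omega\in S_t\setminus S_{t+1})\le\frac2\lambda\,\E\big[\mathbf 1\{\omega\in S_t\}(F_{t+1}-F_t)\big].
\]
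\end{lemma}
\begin{proof}
Condition on all perturbations except $w=w_\omega$. Minimizing separately over sets without and with $\omega$, write $F_t=\lambda\min\{F_t^0,F_t^1+w\}$. Both $F^0_t$ and $F^1_t$ are free of $w$ and have increments in $[0,\Delta/\lambda]\subseteq[0,1]$. Put $v_1=F_t^0-F_t^1$ and $v_0=[F_{t+1}^0-F_{t+1}^1]_+$.

The only atom of $w$ is at zero, so the event on the left almost surely implies $v_0<w\le v_1$. We may thus assume $v_1>v_0$. Then $v_1-v_0\le F_{t+1}^1-F_t^1\le1$. For $\omega=(n,j)$ and $v\ge0$ we have $\Prob(w\le v)=\min\{1,e^{v-2j}\}$. Hence
\[
\Prob(v_0<w\le v_1)\le(e^{v_1-v_0}-1)\,\Prob(w\le v_0)\le2(v_1-v_0)\,\Prob(w\le v_0).
\]
On the event $w\le v_0$ we have $w<v_1$, so $\omega\in S_t$ and
\[
F_{t+1}-F_t\ge\lambda\min\{v_1-w,\ F_{t+1}^1-F_t^1\}\ge\lambda(v_1-v_0).
\]
Combining the two displays proves the lemma.
\end{proof}

\begin{lemma}\label{lem:b}
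Rule (b) gives $\E\rho[\ell]\le(12s+7)\lambda+(5H_K+\alpha^{-2})/\sqrt T$.
\end{lemma}
\begin{proof}
Let $z^*$ attain \eqref{eq:lift} for the losses of $i^*$. For each $n$ with $\mu_nz^*_n>\theta$, put in $S^*$ the item $(n,j)$ with the least $j$ such that $2^j\theta\ge\mu_nz_n^*$. Then $z(S^*)\ge z^*$ and $\price(S^*)\le2\mu^\top z^*\le2\lambda$. Since $w_{(n,j)}\le2j\le2^j$, we also have $\sum_{\omega\in S^*}w_\omega\le2s$. Therefore $F_{L+1}\le(1+2s)\lambda$, while $F_1\ge-\max_i\xi_i/\sqrt T$. For $G=F_{L+1}-F_1$ this gives
\begin{equation}\label{eq:G}
\E G\le(1+2s)\lambda+H_K/\sqrt T .
\end{equation}

Let $U=\bigcup_{t\le L+1}S_t$. Each item of $U$ has $w_\omega=0$, or belongs to $S_{L+1}$, or has $w_\omega>0$ and leaves the leader at some time. Items of the first kind have expected total price at most $m\theta\sum_{j\ge1}2^je^{-2j}\le m\theta$. Those of the second kind cost at most $2\lambda$. For the third kind, multiply the bound of Lemma~\ref{lem:leave} by the price of $\omega$, sum over $\omega$ and $t$, and use $\price(S_t)\le2\lambda$. Altogether
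\begin{equation}\label{eq:U}
\E\,\price(U)\le m\theta+2\lambda+4\E G .
\end{equation}

The arm rarely changes. Fix all perturbations except $\xi_i$. Up to a null set, $i_t=i$ exactly when $\xi_i$ exceeds some value $v$, and $\xi_i>v+\Delta\sqrt T$ forces $i_{t+1}=i$. Since $\xi_i$ is exponential, $\Prob(i_{t+1}\ne i_t)\le\Delta\sqrt T$.

Finally, $\cL(f_t(i_{t+1}),z(S_{t+1}))=F_{t+1}-\Psi_t(i_{t+1},S_{t+1})\le F_{t+1}-F_t$. Lemma~\ref{lem:buy} with $z_t=z(S_{t+1})$ and $Z=z(U)$ therefore gives
\[
\rho[\ell]\le m\theta+\price(U)+G+\Delta\,|\{t\le L:i_t\ne i_{t+1}\}| .
\]
Take expectations and use \eqref{eq:G}, \eqref{eq:U}, $m\theta\le s\lambda$ and $\Delta^2T^{3/2}=\alpha^{-2}/\sqrt T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arms}]
Consider full information first. The intervals of constant budget depend only on the loss sequence. The promise holds on each of them because $V_t\le V_{t-1}+\Delta$. There are at most $2+\log_2T$ intervals, and their budgets sum to at most $4(V_T+\Delta)$. Subadditivity and Lemmas~\ref{lem:a} and~\ref{lem:b} give the stated ratio.

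For bandit feedback, let $\hat f_b(i)$ be the sampled loss of arm $i$ in block $b$. These samples are independent of the randomness of the full-information algorithm, so its guarantee holds conditionally on them.

Let $(j_b)$ be any sequence of arms with $j_b$ determined before block $b$. For fixed $z\in[0,1]$, the conditional mean of $[\hat f_b(j_b)-z]_+$ is the average of $[f_t(j_b)-z]_+$ over block $b$. The differences form a martingale difference sequence bounded by $1$. Their average over the $T'$ blocks thus has expected absolute value at most $(T')^{-1/2}$. This average is $2$-Lipschitz in $z$. A grid of spacing about $(T')^{-1/4}$ shows that its expected supremum norm on $[0,1]$ is $O((T')^{-1/4})$.

The minimum in \eqref{eq:cvar} is attained in $[0,1]$. Hence the risk of the sampled losses of $(j_b)$ and the risk of its true losses differ by $o(1)$ in expectation. Apply this to the arms chosen by the algorithm and to the best fixed arm. The exploration rounds and leftover rounds change the risks by $O((KT'+B)\Delta)=o(1)$. The ratio is therefore preserved.
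\end{proof}

\section{Lower Bounds}
\subsection{A Risk Measure with Separated Levels}
Fix $m\ge2$, $Q=6m^3$ and an integer $N\ge Q^{2m}$. For $n\in[m]$ let
\[
\alpha_n=Q^{2(m-n)}/N,\qquad \mu_n\propto Q^{-n},\qquad \eta_n=Q^{n-m}.
\]
Then $\rho=\sum_n\mu_nC_{\alpha_n}$ belongs to $\mathcal K_N$. For every $n$, $\mu_n\eta_n$ equals $\gamma:=\mu_m\le1/Q$.

Each action $x$ has \emph{exposures} $\chi_n(x)\in[0,1]$. We use a parameter $\Gamma$, where either $\Gamma=1$, or $\Gamma=2m$ and all exposures lie in $\{0,1\}$. Let $T$ be a multiple of $m$. The game has at most $m$ phases of $T/m$ rounds each, and any remaining rounds have zero loss. Phase $r$ has a possibly random \emph{penalty} function $\psi_r:X\to[0,1]$. Independently of everything else, a round of phase $r$ has
\[
f_t=\begin{cases}
\eta_n\chi_n&\text{with probability }\Gamma m\alpha_n\quad(\text{type }n,\text{ for }n\in[m]),\\
\psi_r&\text{with probability }1/2,\\
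0&\text{otherwise.}
\end{cases}
\]
This is well defined, since $\sum_n\Gamma m\alpha_n\le2m^2/(Q^2-1)\le1/2$. Let $\bar\chi_{r,n}$ and $\bar\psi_r$ be the averages of $\chi_n(x_t)$ and $\psi_r(x_t)$ over phase $r$, and set
\[
W=\sum_{n=1}^m\max_r\min\{1,\Gamma\bar\chi_{r,n}\}+m\sum_r\bar\psi_r .
\]

\begin{lemma}\label{lem:gadget}
Suppose an action $x^*$, chosen independently of the types of the rounds, satisfies $\psi_r(x^*)=0$ for all $r$ and $\sum_n\chi_n(x^*)\le s$. If every algorithm has $\E W\ge W_0$, then every $c$-competitive algorithm has $c\ge(1-1/m)W_0/s$.
\end{lemma}
\begin{proof}
\emph{The comparator.} The indicator vector of $qT$ rounds has risk $g(q)=\sum_j\mu_j\min\{1,q/\alpha_j\}$, a concave nondecreasing function of $q$. The expected fraction of rounds of type $n$ is at most $\Gamma m\alpha_n$, and
\[
\eta_ng(\Gamma m\alpha_n)\le\gamma\Big(1+\sum_{j>n}Q^{n-j}+\Gamma m\sum_{j<n}Q^{j-n}\Big)
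\le\gamma\Big(1+\frac{2m^2+1}{Q-1}\Big)\le\gamma\Big(1+\frac1{2m}\Big).
\]
Subadditivity and Jensen's inequality give $\E\rho[f(x^*)]\le(1+\frac1{2m})\gamma s$.

\emph{The player.} Fix $r$ and $n$. Let $I$ be the set of rounds of type $n$ in phase $r$, and let $Y=\sum_{t\in I}\chi_n(x_t)$. The type of round $t$ is independent of $x_t$ and the past. So $Y-\Gamma k_n\bar\chi_{r,n}$ is a sum of martingale differences with total variance at most $\Gamma k_n$, and $\E|Y/k_n-\Gamma\bar\chi_{r,n}|=o(1)$.

If the exposures lie in $\{0,1\}$, then \eqref{eq:cvar} gives $C_{\alpha_n}[\ell]\ge\eta_n\min\{1,Y/k_n\}$. If $\Gamma=1$, use in \eqref{eq:cvar} the weights $1/\max\{|I|,k_n\}$ on $I$. This gives
\[
C_{\alpha_n}[\ell]\ge\eta_n\big(Y-[\,|I|-k_n]_+\big)/k_n,\qquad\text{where }\E[\,|I|-k_n]_+\le\sqrt{k_n}.
\]
In both cases, taking the maximum over $r$ and summing over $n$ yields
\[
\E\rho[\ell]\ge\gamma\,\E\sum_n\max_r\min\{1,\Gamma\bar\chi_{r,n}\}-o(1).
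\]
Since $\rho$ dominates the mean, we also have $\E\rho[\ell]\ge\frac1{2m}\sum_r\E\bar\psi_r$. Hence
\[
\gamma\,\E W\le(1+2m^2\gamma)\,\E\rho[\ell]+o(1)\le\Big(1+\frac1{2m}\Big)\E\rho[\ell]+o(1).
\]
The random loss sequence does not depend on the player's actions, so \eqref{eq:goal} can be averaged over it. Letting $T\to\infty$ gives $W_0\le(1+\frac1{2m})^2cs$, and $(1+\frac1{2m})^{-2}\ge1-\frac1m$.
\end{proof}

\subsection{The Convex Problem}
\begin{proof}[Proof of Theorem~\ref{thm:convexlb}]
Let $X$ be the probability simplex in $\mathbb R^m$, viewed as a convex body in its affine hull. Take $\Gamma=1$, $\chi_n(x)=x_n$ and $m$ phases. Draw a uniform permutation $\pi$ of $[m]$ and let $\psi_r(x)=\sum_{j<r}x_{\pi(j)}$. All losses are linear. The vertex indexed by $\pi(m)$ serves as $x^*$, with $s=1$.

Condition on $\pi(1),\dots,\pi(r-1)$ and on all play through phase $r$. Then $\pi(r)$ is uniform on the remaining $m-r+1$ coordinates. On these coordinates the numbers $\bar\chi_{r,n}$ sum to $1-\bar\psi_r$. Therefore
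\[
\E W\ge\sum_{r=1}^m\E\big[\bar\chi_{r,\pi(r)}+\bar\psi_r\big]
=\sum_{r=1}^m\E\Big[\frac{1-\bar\psi_r}{m-r+1}+\bar\psi_r\Big]\ge H_m .
\]
Lemma~\ref{lem:gadget} completes the proof.
\end{proof}

\subsection{The $K$-Armed Problem}
\begin{lemma}\label{lem:sets}
For every integer $1\le s\le\sqrt m/12$ there are $2^s$ subsets of $[m]$, each of size at most $s$, such that any $j\le s$ of them have a union of size at least $js/2$.
\end{lemma}
\begin{proof}
Form each set from $s$ independent uniform draws. Among the $js$ draws of $j$ given sets, each repeats an earlier value with conditional probability at most $s^2/m$. A union smaller than $js/2$ needs more than $js/2$ repeats. This has probability at most $2^{js}(s^2/m)^{js/2}$. There are at most $2^{js}$ choices of $j$ sets, so the total failure probability is at most $\sum_{j\ge1}(4s/\sqrt m)^{js}\le\sum_{j\ge1}3^{-j}<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:armslb}]
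Let $s=\min\{\lfloor\log_2K\rfloor,\lfloor\sqrt m/12\rfloor\}$. Constant losses show that $c\ge1$, so we may assume $s\ge1$.

Let $M_1$ be a set of $2^s$ arms, and assign to them the sets $E_i$ of Lemma~\ref{lem:sets}. Give all other arms $E_i=\emptyset$. Take $\Gamma=2m$, $\chi_n(i)=\mathbf 1\{n\in E_i\}$ and $s$ phases. Let $M_{r+1}$ be a uniformly random half of $M_r$, and let $\psi_r(i)=\mathbf 1\{i\notin M_r\}$. The first arm of $M_s$ serves as $x^*$.

Let $U_r$ be the set of $n$ such that $\bar\chi_{r',n}\ge1/(2m)$ for some $r'\le r$. Say that $i\in M_1$ is \emph{covered at $r$} if $E_i\subseteq U_r$. List the arms in the order in which they become covered, with ties broken by index, and stop the list after $s$ entries. Let $q\le s$ be its final length. By Lemma~\ref{lem:sets},
\begin{equation}\label{eq:Wq}
W\ge|U_s|+m\sum_r\bar\psi_r\ge\frac{qs}2+m\sum_r\bar\psi_r .
\end{equation}

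Call phase $r$ \emph{good} if $\bar\psi_r<1/2$. At most $2\sum_r\bar\psi_r$ phases are not good. In any phase $r$, the fraction of rounds in which the played arm has $E_i\not\subseteq U_r$ is at most $\sum_{n\notin U_r}\bar\chi_{r,n}\le1/2$. So if $r$ is good, some arm of $M_r$ is covered at $r$.

Let $Z$ count the pairs $(i,r)$ such that $i$ is listed, covered at $r$, and in $M_r$. If $q<s$, every covered arm is listed, so there are at most $Z$ good phases. If $q=s$, there are at most $q$. In both cases
\[
s\le q+Z+2\sum_r\bar\psi_r .
\]
Whether an arm enters the list at phase $r$ is determined by the play through that phase. Given this play and $M_1,\dots,M_r$, the arm belongs to $M_{r+j}$ with probability at most $2^{-j}$. Hence $\E Z\le2\E q$, and $s\le\E[3q+2\sum_r\bar\psi_r]$.

Since $s/3\le m$, inequality \eqref{eq:Wq} gives $W\ge\frac s6(3q+2\sum_r\bar\psi_r)$. Thus $\E W\ge s^2/6$, and Lemma~\ref{lem:gadget} gives $c\ge s/12$.
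\end{proof}

\section{Analysis for General Mixtures}
\begin{proof}[Proof of Theorems~\ref{thm:N} and~\ref{thm:Narms}]
For $a'\le a$, the second expression in \eqref{eq:cvar} gives $C_a\le C_{a'}\le(a/a')C_a$ on nonnegative vectors. Given $\rho\in\mathcal K_N$ and $\nu\in(0,1]$, round each level down to the nearest number of the form $(1+\nu)^j/N$ with $j\ge0$ an integer. The resulting risk measure $\rho'$ satisfies
\[
\rho\le\rho'\le(1+\nu)\rho .
\]
It has $m\le1+\ln N/\ln(1+\nu)$ levels, all at least $1/N$. A $c$-competitive algorithm for $\rho'$ is $(1+\nu)c$-competitive for $\rho$, with the same additive term.

For the convex problem take $\nu=1/\ln\ln N$. Then $m=O(\ln N\ln\ln N)$, and Theorem~\ref{thm:convex} gives ratio $(1+\nu)c_m\le\ln\ln N+O(\ln\ln\ln N)$ with the stated additive term. For arms take $\nu=1$ and apply Theorem~\ref{thm:arms}.

For the lower bounds, let $m$ be the largest integer with $(6m^3)^{2m}\le N$. Then $m\le\ln N$ and $m=\Theta(\ln N/\ln\ln N)$. The risk measure constructed in the previous section for this $m$ and $N$ lies in $\mathcal K_N$. Theorem~\ref{thm:convexlb} gives ratio at least $\ln m-1=\ln\ln N-O(\ln\ln\ln N)$ in dimension $m-1$. Theorem~\ref{thm:armslb} with $K\ge2^{\sqrt m}$ gives ratio $\Omega(\sqrt{\ln N/\ln\ln N})$.
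\end{proof}

\end{document}
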